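\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}

\title{A Sharp Half-Rate Law for Event-Triggered Stabilization\\ of Smooth Affine Systems with Compact Convex Input Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proskurnikov and Mazo showed that an exponentially stabilizing control Lyapunov function (CLF), subject to a non-degeneracy condition, yields an event-triggered controller with positive dwell time and almost the same convergence rate. We determine what survives when no regularity of the continuous-time controller is assumed. Consider an affine system whose vector fields have locally Lipschitz derivatives and whose input set is compact and convex. Suppose that near the equilibrium some measurable inputs achieve $|x(t)|\le M|x(0)|e^{-\lambda t}$. Then for every $\beta<\lambda/2$ an event-triggered controller with positive dwell time achieves $|x(t)|\le C|x(0)|^{1/2}e^{-\beta t}$ near the equilibrium. In this class of systems, neither the factor $1/2$ nor the square root can be improved. If inter-event times may shrink as $e^{-\nu t}$ with $\nu<\lambda$, the sharp threshold is $(\lambda+\nu)/2$. We also give a necessary and sufficient condition for keeping the original estimate, with every rate below $\lambda$, under a positive dwell time. Finally, an exponentially stabilizing CLF alone is not enough: a polynomial affine system that has one cannot be made Lyapunov stable with a dwell time that is uniform near the equilibrium.
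\end{abstract}

\section{Introduction}

Most methods of nonlinear control design, including the method of control Lyapunov functions (CLF), deliver continuous-time controllers. A digital platform keeps the input constant between updates and needs a positive \emph{dwell time} between them. Event-triggered control~\cite{Tabuada,Marchand} lets the updates depend on the solution, but is subject to the same restriction.

The restriction matters only near the equilibrium. Every asymptotically controllable system has a stabilizing sample-and-hold feedback~\cite{CLSS}, provided that sampling becomes arbitrarily fast as the state tends to zero. With a fixed sampling rate, that theory gives convergence to a neighborhood of the equilibrium. Exact convergence has been established under further assumptions on the feedback~\cite{Lin,Proskurnikov20}, on the Lyapunov function~\cite{Tabuada,KK}, or on the structure of the system~\cite{Grune98,Grune00,LuZhang}.

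Proskurnikov and Mazo~\cite{PM18,PM20} asked whether exponential stabilization in continuous time can always be reproduced by an event-triggered controller, with nearly the same rate. They proved that any fraction $\sigma<1$ of the rate can be kept, with positive dwell time, if the continuous-time controller comes with a smooth CLF satisfying a non-degeneracy condition. They also pointed out that such a CLF is hard to find.

In this paper we answer the question for all smooth affine systems with compact convex input sets. No CLF is needed, and the continuous-time controller may be discontinuous, dynamic or open-loop. If it gives the usual estimate of exponential stability, then a controller with positive dwell time and exponential convergence always exists. The fraction of the rate that can always be kept is, however, not $\sigma<1$ but $\sigma<1/2$ (Theorem~\ref{thm.main}). For a five-dimensional bilinear system, any larger fraction requires an exponentially growing number of events, and we find the exact exponent (Theorem~\ref{thm.sharp}). We also characterize the systems for which nothing is lost (Theorem~\ref{thm.full}). Two more examples show that stabilization with a dwell time can be impossible if the system is not affine, or if exponential stability is replaced by exponential decay of an arbitrary CLF. Hence the non-degeneracy condition of~\cite{PM18} cannot simply be deleted, whatever controller is used.

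\section{Preliminaries and problem setup}

We write $|\cdot|$ for the Euclidean norm, $G'$ for the Jacobian matrix of a map $G$, and $[G,H]=H'G-G'H$ for the Lie bracket of two vector fields.

\subsection{Affine systems and exponential controllability}

We consider the system
\begin{equation}\label{eq.syst}
\dot x=F(x,u)=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U\subset\R^m,
\end{equation}
and denote the columns of $g$ by $g_1,\dots,g_m$. The following assumption is in force throughout Section~\ref{sec.design}.

\begin{assumption}\label{ass}
The maps $f,g$ have locally Lipschitz derivatives. The set $U$ is compact and convex.
\end{assumption}

\begin{definition}\label{def.ec}
The system is \emph{exponentially controllable with rate} $\lambda>0$ if there is a constant $M$ such that, for every $x_0$ in a neighborhood of $0$, some measurable input $u:[0,\infty)\to U$ gives a solution with $x(0)=x_0$ and
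\begin{equation}\label{eq.exp}
|x(t)|\le M|x_0|e^{-\lambda t}\qquad\forall t\ge0.
\end{equation}
It has this property \emph{with vanishing velocity} if the inputs can be chosen so that, in addition, $\int_0^T|\dot x(t)|\,dt\to0$ as $x_0\to0$, for each $T>0$.
\end{definition}

Any controller that makes the closed loop exponentially stable in the sense of~\eqref{eq.exp} proves exponential controllability. This includes discontinuous feedback with Filippov solutions, since the sets $F(x,U)$ are compact and convex. The velocity vanishes if the feedback is continuous at the origin. In a sliding mode it need not vanish.

\subsection{CLF and event-triggered control}

An \emph{event-triggered controller} is a causal rule that produces events $0=t_0<t_1<\dots$, without finite accumulation points, and an input that is constant on each interval $[t_k,t_{k+1})$. If the sequence terminates, the last interval is infinite. The \emph{dwell time} of a solution is $\inf_k(t_{k+1}-t_k)$. We say that the controller has \emph{positive dwell time} if this quantity is bounded away from zero for all $x_0$ in a neighborhood of the origin. The number of events in $[0,t]$ is denoted by $\cN(t,x_0)$.

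In~\cite{PM18}, a positive definite, proper function $V\in C^1$ is called an exponentially stabilizing CLF (ES-CLF) with exponent $\gamma>0$ if some map $\cU:\R^n\to U$ satisfies
\begin{equation}\label{eq.clf}
V'(x)\bar F(x)\le-\gamma V(x),\qquad \bar F(x)=F(x,\cU(x)),\qquad \bar F(0)=0.
\end{equation}
The algorithm of~\cite{PM18} ensures $V(x(t))\le V(x_0)e^{-\sigma\gamma t}$ for a prescribed $\sigma<1$. Its dwell time is positive if $F(\cdot,u)$ and $V'$ satisfy local Lipschitz conditions and the following \emph{non-degeneracy condition} holds on bounded sets: $|\bar F|\le M_1|V'|$, and the angle between $\bar F$ and $V'$ is uniformly obtuse. The system need not be affine.

These hypotheses make $V$ comparable to $|x|^2$ near the origin. Indeed, $V\le C|x|^2$ because $V'$ is Lipschitz. Also $\gamma V\le M_1|V'|^2$, so the gradient of $\sqrt V$ is bounded away from zero, and descending along it gives $\sqrt{V(x)}\ge c|x|$. The systems covered by~\cite{PM18} are therefore exponentially controllable with vanishing velocity.

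The closest results that use neither a CLF nor a regular feedback are due to Gr\"une. He derived stabilization with a fixed sampling period from controllability for homogeneous systems~\cite{Grune00} and at singular points, where $F(0,u)=0$ for \emph{all} $u\in U$~\cite{Grune98}. See also~\cite{LuZhang} for switched linear systems. At a singular point, $|\dot x|\le C|x|$ for every input, and the system is well approximated by its linearization in $x$. Linearization also suffices if the input is required to obey an estimate like~\eqref{eq.exp}, see~\cite{Zabczyk}. Under Definition~\ref{def.ec}, in contrast, $|\dot x|$ may remain of order one as $x\to0$, and linearization gives the wrong answer.

\subsection{Problem setup}

\textbf{Problem.} Let system~\eqref{eq.syst} be exponentially controllable with rate $\lambda$. Does it admit a stabilizing event-triggered controller with positive dwell time? Which convergence rates can be guaranteed, and how many events do the remaining rates cost?

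\section{Event-triggered Controller Design}\label{sec.design}

Taking $x_0=0$ in~\eqref{eq.exp} shows that the compact convex set $Z=\{u\in U:F(0,u)=0\}$ is non-empty. After a shift of the input, which does not change $g$, we may assume that $0$ is in the relative interior of $Z$. Then $f(0)=0$ and, uniformly in $u\in U$,
\begin{equation}\label{eq.taylor}
F(x,u)=Bu+A(u)x+O(|x|^2)\qquad(x\to0),
\end{equation}
where
\[
B=g(0),\qquad A(u)=A_0+N(u),\qquad A_0=f'(0),\qquad N(u)=\sum_i u_ig_i'(0).
\]
Thus $Z=U\cap\ker B$. The input directions that are available with both signs form the subspace
\[
E=\{v\in\R^m:\ \pm\eps v\in U\text{ for some }\eps>0\}=\operatorname{cone}U\cap(-\operatorname{cone}U).
\]
The set $U$ contains a neighborhood of $0$ in $E$, and $Z\subset E$. For $v,v'\in E$ put
\[
[v,v']=N(v')Bv-N(v)Bv'.
\]
This is the value at $x=0$ of the Lie bracket of the fields $g(x)v$ and $g(x)v'$.

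\subsection{The behavior of solutions near the equilibrium}

We shall see that, in the magnified variable $z=x/r$ with $r$ small, three kinds of motion account for everything the system can do.

\begin{definition}
A \emph{plan} is a finite sequence of the following moves:
\begin{itemize}
\item a \emph{drift} $z\mapsto e^{sA(u)}z$, where $u\in Z$ and $s>0$;
\item a \emph{push} $z\mapsto z+\theta Bu$, where $u\in U$ and $\theta\ge0$;
\item a \emph{loop} $z\mapsto z+[v,v']$, where $v,v'\in E$.
\end{itemize}
The \emph{map} $\Psi$ of the plan is the composition of its moves. Its \emph{duration} is the sum of the drift times $s$.
\end{definition}

The design rests on two lemmas, proved in the Appendix. The first one passes from arbitrary inputs to plans.

\begin{lemma}\label{lem.key}
Let $T>0$ and $r_j\downarrow0$. Let $x_j$ be solutions of~\eqref{eq.syst} on $[0,T]$, with measurable inputs, such that
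\[
|x_j(t)|\le Mr_j,\qquad x_j(0)=r_jz_0,\qquad x_j(T)/r_j\to z_T .
\]
Then for each $\eps>0$ there is a plan whose duration is within $\eps$ of $T$ and whose map satisfies $|\Psi(z_0)-z_T|<\eps$. If $\int_0^T|\dot x_j|\,dt\to0$, the plan can be chosen without loops.
\end{lemma}

The second lemma passes from plans to piecewise constant inputs. Each loop is executed as $q$ small closed maneuvers, so the integer $q$ trades the number of events against the size of the excursions.

\begin{lemma}\label{lem.real}
For each plan, with map $\Psi$ and duration $T$, there are constants $c_0,C_0>0$ with the following property. Let $0<h\le c_0$, let $q\ge1$ be an integer, and let $r=|x_0|$ satisfy $0<rq\le c_0h^2$. Then there is a piecewise constant $U$-valued input on an interval $[0,T']$, with $T'$ and all switching instants multiples of $h/q$, such that the solution starting at $x_0$ satisfies
\begin{equation}\label{eq.real}
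|T'-T|\le C_0h,\qquad |x(T')-r\Psi(x_0/r)|\le C_0hr,\qquad \max_{t\le T'}|x(t)|\le C_0\sqrt{r/q}.
\end{equation}
If the plan has no loops, then $\max_{t\le T'}|x(t)|\le C_0r$.
\end{lemma}

Several ingredients of these lemmas are classical. Lie brackets arise as limits of fast oscillations in~\cite{KJ}. The proof of Lemma~\ref{lem.key} enlarges the set of moves by the saturation technique of Jurdjevic and Kupka, see~\cite{Jurdjevic}. Periodically updated maneuvers of square-root amplitude are used for driftless systems in~\cite{MorinSamson}. The main point here is completeness: measurable inputs, however irregular, achieve nothing beyond plans at the scale of the initial state, for any compact convex $U$.

Let $\mu>0$. We call a finite set of plans a \emph{$\mu$-library} if, for some $T\ge2$, all their durations lie in $(T-\frac12,T+\frac12)$, and for every unit vector $z$ one of the plans satisfies
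\begin{equation}\label{eq.lib}
|\Psi(z)|<\tfrac12e^{-\mu(T+1)}.
\end{equation}

\begin{corollary}\label{cor.lib}
If the system is exponentially controllable with rate $\lambda$, then a $\mu$-library exists for each $\mu\in(0,\lambda)$. In the case of vanishing velocity, it can be chosen without loops.
\end{corollary}
\begin{proof}
Choose $T\ge2$ with $Me^{-\lambda T}<\frac12e^{-\mu(T+1)}$. For a unit vector $z_0$, take the solutions from Definition~\ref{def.ec} that start at $r_jz_0$, where $r_j\downarrow0$. Along a subsequence, $x_j(T)/r_j\to z_T$ with $|z_T|\le Me^{-\lambda T}$. Lemma~\ref{lem.key} gives a plan of admissible duration that satisfies~\eqref{eq.lib} at $z_0$, and hence near $z_0$. Finitely many such neighborhoods cover the unit sphere.
\end{proof}

\subsection{Dwell time and convergence rate}

Fix a $\mu$-library and a number $\nu\in[0,\mu]$. Let $c_0,C_0$ be constants of Lemma~\ref{lem.real} that serve all plans of the library. Fix $h\in(0,c_0]$ with $C_0h\le\frac12e^{-\mu(T+1)}$, and put $\rho=c_0h^2/2$. The controller measures the state at instants $0=s_0<s_1<\dots$ and acts as follows.

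\medskip
\noindent\textbf{Algorithm.} If $x(s_j)=0$, apply $u=0$ forever. Otherwise, take the first plan of the library that satisfies~\eqref{eq.lib} at $z=x(s_j)/|x(s_j)|$. Apply the input of Lemma~\ref{lem.real} with $q=q_j=\lceil e^{\nu s_j}\rceil$, and let $s_{j+1}$ be the instant when this input ends.
\medskip

The events are the instants $s_j$ and the switching instants between them. The controller is self-triggered: it needs no monitoring of the state between the instants $s_j$. For $\nu=0$ all events are multiples of $h$. Our main result is the following.

\begin{theorem}\label{thm.main}
Let Assumption~\ref{ass} hold, and let system~\eqref{eq.syst} be exponentially controllable with rate $\lambda$. Let
\[
0\le\nu<\lambda,\qquad 0<\beta<\frac{\lambda+\nu}{2}.
\]
Then there exist an event-triggered controller and constants $\tau,\rho,C>0$ such that, whenever $|x_0|\le\rho$,
\begin{equation}\label{eq.main}
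t_{k+1}-t_k\ge\tau e^{-\nu t_k}\quad\forall k,\qquad\qquad |x(t)|\le C|x_0|^{1/2}e^{-\beta t}\quad\forall t\ge0 .
\end{equation}
In particular, every rate $\beta<\lambda/2$ is achieved with positive dwell time.
\end{theorem}
\begin{proof}
Choose $\mu\in(\nu,\lambda)$ with $(\mu+\nu)/2\ge\beta$, and run the Algorithm with a library from Corollary~\ref{cor.lib}. Put $r_j=|x(s_j)|$. We show by induction that
\begin{equation}\label{eq.rj}
r_j\le|x_0|e^{-\mu s_j}.
\end{equation}
If this holds for some $j$ and $r_j>0$, then $r_jq_j\le2|x_0|e^{(\nu-\mu)s_j}\le c_0h^2$, so Lemma~\ref{lem.real} applies. By~\eqref{eq.real}, \eqref{eq.lib} and the choice of $h$,
\[
1\le s_{j+1}-s_j\le T+1,\qquad r_{j+1}\le e^{-\mu(T+1)}r_j .
\]
This gives~\eqref{eq.rj} for $j+1$ and shows that the solution is forward complete. For $t\in[s_j,s_{j+1}]$ we get
\[
|x(t)|\le C_0\sqrt{r_j/q_j}\le C_0|x_0|^{1/2}e^{-\beta s_j}\le C_0e^{\beta(T+1)}|x_0|^{1/2}e^{-\beta t}.
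\]
Finally, if $t_k\in[s_j,s_{j+1})$, then $t_{k+1}-t_k\ge h/q_j\ge\frac h2e^{-\nu t_k}$.
\end{proof}

Section~\ref{sec.ex1} shows that the threshold $(\lambda+\nu)/2$ is exact for every $\nu$. The next theorem identifies the systems for which a dwell time costs neither a fixed fraction of the rate nor the linear dependence on $|x_0|$.

\begin{theorem}\label{thm.full}
Let Assumption~\ref{ass} hold and $\lambda>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] For each $\mu\in(0,\lambda)$, the system is exponentially controllable with rate $\mu$ and vanishing velocity.
\item[(b)] For each $\mu\in(0,\lambda)$, some event-triggered controller with positive dwell time ensures $|x(t)|\le C|x_0|e^{-\mu t}$ for all small $x_0$.
\item[(c)] For each $\mu\in(0,\lambda)$, the estimate in (b) is ensured by an event-triggered controller such that $|x_0|\,\cN(T,x_0)\to0$ as $x_0\to0$, for each $T$.
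\end{enumerate}
They hold, in particular, if the system is exponentially controllable with rate $\lambda$ and $[g_i,g_j](0)=0$ for all $i,j$. The last condition is automatic for single-input systems.
\end{theorem}
\begin{proof}
Assume (a). Corollary~\ref{cor.lib}, applied with a rate between $\mu$ and $\lambda$, gives a $\mu$-library without loops. Run the Algorithm with $\nu=0$. The dwell time is at least $h$, inequality~\eqref{eq.rj} holds as before, and now $|x(t)|\le C_0r_j$ on $[s_j,s_{j+1}]$. This proves (b). The same argument proves the last assertion, since in that case all loops are identity maps and can be deleted.

Clearly (b) implies (c). Assume (c), and let $r=|x_0|$. By~\eqref{eq.taylor}, $\dot x=Bu+O(r)$ along the solution. On an interval of length $\ell$ where $u$ is constant, $x$ changes by $O(r)$, so $\ell|Bu|=O(r+r\ell)$. Summation gives $\int_0^T|\dot x|\,dt=O(r\cN(T,x_0)+rT)\to0$, which is (a).
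\end{proof}

For example, any exponentially stabilizing feedback that is merely continuous at the origin implies (b). The equivalence of (b) and (c) is a gap: if $o(1/|x_0|)$ events on bounded time intervals suffice, then so does a fixed sampling period.

\subsection{Extensions}

\subsubsection{Global stabilization}
Suppose in addition that every state can be steered asymptotically to the origin. Let $\rho$ be as in the Algorithm. Approximating measurable inputs by step functions, we find for each $x_0$ a step input that takes a neighborhood of $x_0$ into the ball $|x|<\rho$ in finite time, with uniformly bounded solutions. Each shell $i\rho\le|x|\le(i+1)\rho$, $i\ge1$, is covered by finitely many such neighborhoods. Apply the corresponding input before starting the Algorithm. The estimates of Theorem~\ref{thm.main} and Theorem~\ref{thm.full}(b) then hold for all $x_0$, with $\tau$ and $C$ uniform on compact sets. For $\nu=0$ this is the locally uniformly positive dwell time of~\cite{PM18}.

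\subsubsection{Non-smooth CLFs}
For a locally Lipschitz function $V$, let $DV(x;w)=\liminf_{s\downarrow0}(V(x+sw)-V(x))/s$.

\begin{corollary}\label{cor.clf}
Let Assumption~\ref{ass} hold. Suppose that near the origin a locally Lipschitz function $V$ satisfies $c_1|x|^d\le V(x)\le c_2|x|^d$ with $c_1,c_2,d>0$, and that~\eqref{eq.clf} holds with $DV(x;\bar F(x))$ in place of $V'(x)\bar F(x)$. Then for each $\sigma\in(0,1/2)$ some controller with positive dwell time ensures, for small $x_0$,
\[
V(x(t))\le C\sqrt{V(x_0)}\,e^{-\sigma\gamma t}.
\]
If $\bar F(x)\to0$ as $x\to0$, then any $\sigma\in(0,1)$ can be taken, with $V(x_0)$ in place of $\sqrt{V(x_0)}$.
\end{corollary}
\begin{proof}
We use the weak decrease theorem~\cite[Ch.~4]{CLSW}. Let $G$ be an upper semicontinuous set-valued map with non-empty compact convex values, and let $\min_{w\in G(x)}DV(x;w)\le-\gamma V(x)$ on an open set. Then from each point $x_0$ of this set there is a solution of $\dot x\in G(x)$ that satisfies $V(x(t))\le V(x_0)e^{-\gamma t}$ as long as it stays in the set.

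With $G(x)=F(x,U)$, this and Filippov's selection lemma give exponential controllability with rate $\gamma/d$, and Theorem~\ref{thm.main} applies. If $\bar F(x)\to0$, choose a continuous increasing function $\omega$ with $\omega(0)=0$ and $|\bar F(x)|\le\omega(|x|)$. With $G(x)=F(x,U)\cap\{w:|w|\le\omega(|x|)\}$ the velocity vanishes, and Theorem~\ref{thm.full} applies.
\end{proof}

Unlike the algorithm of~\cite{PM18}, this controller does not keep $V$ monotone.

\subsubsection{Rank tests}
In the most common situation, both properties studied above can be checked by linear algebra. Let $\hat B$ be the matrix with columns $g_i(0)$ and $[g_i,g_j](0)$, $1\le i,j\le m$.

\begin{corollary}\label{cor.rank}
Let Assumption~\ref{ass} hold, $f(0)=0$, $0\in\operatorname{int}U$ and $\operatorname{rank}B=m$. The system is exponentially controllable with every rate in $(0,\lambda)$ if and only if
\[
\operatorname{rank}\,(sI-A_0,\ \hat B)=n\qquad\text{whenever }\operatorname{Re}s>-\lambda .
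\]
The statements of Theorem~\ref{thm.full} hold if and only if the same is true with $B$ in place of $\hat B$.
\end{corollary}
\begin{proof}
Here $Z=\{0\}$ and $E=\R^m$. The plans of duration $T>0$ have exactly the maps $z\mapsto e^{TA_0}z+w$, where $w$ belongs to the controllable subspace $\mathcal R$ of $(A_0,\hat B)$. Let $\bar A$ be the operator induced by $A_0$ on $\R^n/\mathcal R$. The rank condition says that the spectrum of $\bar A$ lies in $\{\operatorname{Re}s\le-\lambda\}$. By Lemma~\ref{lem.key}, controllability with rate $\mu$ implies $\|e^{T\bar A}\|\le Me^{-\mu T}$ for all $T$, which proves necessity.

Conversely, the rank condition gives a $\mu$-library for each $\mu<\lambda$, by the covering argument of Corollary~\ref{cor.lib}. Run the Algorithm with $q_j=\lfloor c_0h^2/r_j\rfloor$. Then~\eqref{eq.rj} holds and $\sqrt{r_j/q_j}=O(r_j)$, which gives controllability with rate $\mu$. The second assertion is obtained in the same way from plans without loops, with $q_j=1$.
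\end{proof}

\section{Examples}

The lower bounds in this section hold for arbitrary piecewise constant inputs, however they are generated.

\subsection{Example 1. Half of the rate can be lost}\label{sec.ex1}

Consider the following bilinear system with $U=[-1,1]^4$:
\begin{equation}\label{eq.ex1}
\begin{gathered}
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=(2u_3-1)x_3+x_5+\psi,\qquad \psi=x_1u_2-x_2u_1,\\
\dot x_4=u_3x_4+u_4x_5,\qquad \dot x_5=-u_3x_5 .
\end{gathered}
\end{equation}
When $x_5(0)$ is much smaller than $x_4(0)$, fast convergence of $(x_4,x_5)$ calls for a long phase with $u_3$ near $-1$, followed by $u_3$ near $1$. The first phase erases early corrections of $x_3$, and the second makes $x_3$ unstable. So $x_3$ has to be corrected late, by loops in the $(x_1,x_2)$-plane.

\begin{theorem}\label{thm.sharp}
System~\eqref{eq.ex1} is exponentially controllable with rate $1$. Let $\nu\in[0,1)$. Suppose that an event-triggered controller ensures, for all $x_0$ in a neighborhood of the origin and all $t\ge0$,
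\begin{equation}\label{eq.hyp}
\cN(t,x_0)\le C(1+t)e^{\nu t},\qquad |x(t)|\le Ce^{-\beta t},
\end{equation}
with $C$ independent of $x_0$. Then $\beta\le(1+\nu)/2$.
\end{theorem}

The bounds~\eqref{eq.main} imply~\eqref{eq.hyp}. Thus Theorem~\ref{thm.main} cannot be improved, even if only the total number of events is restricted and not their spacing.

\begin{proof}
\emph{Controllability.} Let $r=|x_0|>0$. Apply $u_3=-1$, $u_4=-\operatorname{sign}(x_4x_5)$ as long as $x_4\ne0$, and $u_3=1$, $u_4=0$ afterwards. In both phases $Y=2|x_4|+|x_5|$ satisfies $\dot Y=-Y$, so $Y\le3re^{-t}$.

Let $\varrho=|(x_1,x_2)|$, and let $\omega$ be the tangential component of $(u_1,u_2)$. Then $\psi=\varrho\omega$ and $u_1^2+u_2^2=\dot\varrho^2+\omega^2$. On $[0,1]$, move radially at constant speed to $\varrho=Kr/e$. Then $|x_3(1)|\le C_1r$ with $C_1$ independent of $K$. For $t\ge1$ take
\[
\varrho=Kre^{-t},\qquad \omega=-(2u_3x_3+x_5)/\varrho .
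\]
Then $\dot x_3=-x_3$ and $|\omega|\le(2eC_1+3)/K$. The inputs are admissible if $K$ is large and $r$ is small, and~\eqref{eq.exp} holds with $\lambda=1$.

\emph{Upper bound on $\beta$.} Suppose that $\beta>(1+\nu)/2$, and fix $\eta\in(0,1)$ with $\eta<2\beta-1-\nu$. Take $x_0=(0,0,0,r,\eps)$, where $r>0$ is small and fixed and $\eps\downarrow0$. Below, $C$ denotes various constants independent of $\eps$.

On a subinterval of $[i,i+1]$ where the input is constant, the integral of $|(u_1,u_2)|$ equals the length of the displacement of $(x_1,x_2)$, which is at most $Ce^{-\beta i}$. Hence
\begin{equation}\label{eq.psi}
\int_i^{i+1}|\psi|\,dt\le C\,\cN(i+1,x_0)\,e^{-2\beta i}\le Ce^{-(1+\eta)i},\qquad i=0,1,\dots
\end{equation}
Put $S(t)=-\int_0^tu_3\,ds$. Then $x_5=\eps e^S$, so
\begin{equation}\label{eq.S}
e^{S(t)}\le C\eps^{-1}e^{-\beta t}.
\end{equation}
The equations of the system give
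\[
\frac d{dt}(e^Sx_4)=\eps u_4e^{2S},\qquad \frac d{dt}(e^{2S+t}x_3)=\eps e^{3S+t}+e^{2S+t}\psi .
\]
Both differentiated functions tend to zero as $t\to\infty$, by~\eqref{eq.hyp}, \eqref{eq.S} and $\beta>1/2$. Therefore
\begin{equation}\label{eq.two}
r\le\eps\int_0^\infty e^{2S}dt,\qquad\qquad \eps\int_0^\infty e^{3S+t}dt\le\int_0^\infty e^{2S+t}|\psi|\,dt .
\end{equation}

Let $S_*=S(t_*)\ge0$ be the maximum of $S$. Since $|\dot S|\le1$, we have $t_*\ge S_*$ and $S\ge S_*-1$ on $[t_*,t_*+1]$. So the left side of the second inequality in~\eqref{eq.two} is at least $\eps e^{4S_*-3}$. Next, $2S(t)\le(2-\eta/2)S_*+\eta t/2$, so by~\eqref{eq.psi} the right side is at most $Ce^{(2-\eta/2)S_*}$. It follows that
\[
e^{2S_*}\le C\eps^{-4/(4+\eta)}.
\]
Now let $\theta=\eta/10$. Using $e^{2S}\le e^{2S_*}e^{\theta S}$ and~\eqref{eq.S} in the first inequality of~\eqref{eq.two}, we obtain
\[
r\le C\eps^{1-\theta}e^{2S_*}\le C\eps^{\eta/(4+\eta)-\theta}.
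\]
The right side tends to zero with $\eps$, a contradiction.
\end{proof}

The square root in~\eqref{eq.main} is also unavoidable for $\nu=0$. The nonholonomic integrator $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=\psi$ with $U=[-1,1]^2$ is exponentially controllable by Corollary~\ref{cor.rank}. Suppose that $|x(t)|\le C|x_0|^\alpha e^{-\beta t}$ with $\beta>0$ and positive dwell time. For $x_0=(0,0,r)$, the argument leading to~\eqref{eq.psi} gives $r\le\int_0^\infty|\psi|\,dt\le Cr^{2\alpha}$. Letting $r\downarrow0$ shows that $\alpha\le1/2$.

\subsection{Example 2. An ES-CLF alone is not sufficient}

Consider the polynomial affine system
\begin{equation}\label{eq.ex2}
\dot x_1=u_1,\qquad \dot x_2=x_1+u_2,\qquad \dot x_3=x_3+x_1^3+x_2^2,\qquad u\in\R^2 .
\end{equation}
It combines Kawski's planar example~\cite{Kawski} with a competition between a cubic and a quadratic term, as in an example of Sussmann~\cite{Sussmann}.

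\begin{proposition}\label{prop.ex2}
System~\eqref{eq.ex2} has a global ES-CLF with a continuous feedback $\cU$. Nevertheless, no event-triggered controller with positive dwell time makes its origin Lyapunov stable.
\end{proposition}
\begin{proof}
Put
\[
V=\tfrac14x_1^4+2x_1x_3+|2x_3|^{4/3}+|x_2|^{8/3},\qquad \cU(x)=\bigl(-k(x_1^3+2x_3)^{1/3},\ -x_1-kx_2\bigr).
\]
The minimum of $V$ in $x_1$ is attained only at $x_1^3=-2x_3$ and equals $\frac14|2x_3|^{4/3}+|x_2|^{8/3}$. Hence $V\in C^1$ is positive definite. In the closed loop,
\[
\dot V=\frac{\partial V}{\partial x_3}\,(x_3+x_1^3+x_2^2)-k\Bigl(|x_1^3+2x_3|^{4/3}+\tfrac83|x_2|^{8/3}\Bigr).
\]
Both $V$ and $\dot V$ are homogeneous of degree $8$ under $x\mapsto(s^2x_1,s^3x_2,s^6x_3)$; in particular, $V$ is proper. Where the coefficient of $k$ vanishes, the first term equals $-\frac43V$. By compactness of $\{V=1\}$ and homogeneity, $\dot V\le-V$ everywhere if $k$ is large.

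Now take an input with dwell time at least $\tau$, where $0<\tau\le1$. Let $x_0=(0,0,r)$ with $r>0$, and suppose that $|x(t)|\le\eps$ for all $t$. Split $[0,\infty)$ into intervals of lengths $\ell\in[\tau,2\tau]$ on which the input is constant. On each of them $\ddot x_2=u_1$, and minimizing over the affine part of $x_2$ gives $\int x_2^2\,dt\ge u_1^2\ell^5/720$. Hence, with $c=\tau^4/(720e^2)$,
\[
\int_0^\infty e^{-t}x_2^2\,dt\ge c\int_0^\infty e^{-t}u_1^2\,dt\ge\frac c4\int_0^\infty e^{-t}x_1^2\,dt .
\]
The last step follows from $\int_0^\infty e^{-t}x_1^2\,dt=2\int_0^\infty e^{-t}x_1u_1\,dt$ and the Cauchy--Schwarz inequality. Since $x_3$ is bounded,
\[
0<r=-\int_0^\infty e^{-t}(x_1^3+x_2^2)\,dt\le\Bigl(\eps-\frac c4\Bigr)\int_0^\infty e^{-t}x_1^2\,dt .
\]
Thus $\eps>c/4$, however small $r$ is.
\end{proof}

By Rosier's theorem~\cite{Rosier}, an asymptotically stable continuous homogeneous vector field has a homogeneous strict Lyapunov function of any finite smoothness. Our closed loop has degree zero, so such a function is again an ES-CLF. With a $C^2$ choice, system~\eqref{eq.ex2} meets every assumption of~\cite{PM18} except non-degeneracy. Since $\cU(x)\in[-1,1]^2$ near the origin, the example also shows that the two-sided bound on $V$ in Corollary~\ref{cor.clf} cannot be omitted.

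\subsection{Example 3. A non-affine system}

Theorem~\ref{thm.main} fails for the non-affine system
\[
\dot x_1=u,\qquad \dot x_2=x_1^2+u^3,\qquad U=[-1,1].
\]
The convex hull of the vectors $(u,u^3)$ contains the origin in its interior. Hence from each small $x\ne0$ some constant input, held for a time proportional to $|x|$, decreases $|x|$ at a speed bounded away from zero. Repeating this step gives a measurable input that steers $x_0$ to the origin in time $O(|x_0|)$, with $|x(t)|\le|x_0|$. So the system is exponentially controllable with every rate.

Suppose that the dwell time is at least $\tau$ and that $|x(t)|\le\tau^3/24$ for all $t$. Split the time axis as in Example~2. On each interval $|u|\le\tau^2/12$, so the increment of $x_2$ is at least $u^2\ell(\ell^2/12-|u|)\ge0$. A solution with $x_2(0)>0$ therefore cannot both stay in this ball and converge to the origin.

\section{Conclusion}

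For smooth affine systems with compact convex input sets, exponential controllability implies event-triggered stabilizability with positive dwell time and exponential convergence. Any fraction of the rate below one half can be kept, at the price of a square-root overshoot. For a fraction $\sigma\in(1/2,1)$, the worst-case growth exponent of the number of events is exactly $(2\sigma-1)\lambda$. Rates arbitrarily close to the original one, with linear overshoot, can be kept precisely when they are attainable with vanishing velocity. For non-affine systems, and for affine systems with an arbitrary ES-CLF, stabilization with a dwell time may be impossible.

We have not decided whether the borderline rate $\beta=(\lambda+\nu)/2$ is always attainable. The library of plans is obtained by compactness, and its efficient computation in the general case is also left open.

\begin{thebibliography}{99}
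\bibitem{CLSS} F.H. Clarke, Yu.S. Ledyaev, E.D. Sontag, A.I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Autom. Control} 42 (1997), 1394--1407.
\bibitem{CLSW} F.H. Clarke, Yu.S. Ledyaev, R.J. Stern, P.R. Wolenski. \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.
\bibitem{Grune98} L. Gr\"une. Asymptotic controllability and exponential stabilization of nonlinear control systems at singular points. \emph{SIAM J. Control Optim.} 36 (1998).
\bibitem{Grune00} L. Gr\"une. Homogeneous state feedback stabilization of homogeneous systems. \emph{SIAM J. Control Optim.} 38 (2000).
\bibitem{Jurdjevic} V. Jurdjevic. \emph{Geometric Control Theory}. Cambridge University Press, 1997.
\bibitem{KK} I. Karafyllis, C. Kravaris. Robust global stabilizability by means of sampled-data control with positive sampling rate. arXiv:0711.3072.
\bibitem{Kawski} M. Kawski. Stabilization of nonlinear systems in the plane. \emph{Systems Control Lett.} 12 (1989).
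\bibitem{KJ} J. Kurzweil, J. Jarn\'ik. Limit processes in ordinary differential equations. \emph{Z. Angew. Math. Phys.} 38 (1987).
\bibitem{Lin} W. Lin. When is a nonlinear system semiglobally asymptotically stabilizable by digital feedback? \emph{IEEE Trans. Autom. Control} 65 (2020).
\bibitem{LuZhang} Y. Lu, W. Zhang. On switching stabilizability for continuous-time switched linear systems. arXiv:1506.04194.
\bibitem{Marchand} N. Marchand, S. Durand, J.F. Guerrero Castellanos. A general formula for event-based stabilization of nonlinear systems. \emph{IEEE Trans. Autom. Control} 58 (2013).
\bibitem{MorinSamson} P. Morin, C. Samson. Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics. \emph{ESAIM Control Optim. Calc. Var.} 4 (1999).
\bibitem{Proskurnikov20} A.V. Proskurnikov. Does sample-time emulation preserve exponential stability? \emph{Proc. HSCC}, 2020.
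\bibitem{PM18} A.V. Proskurnikov, M. Mazo Jr. Lyapunov design for event-triggered exponential stabilization. \emph{Proc. HSCC}, 2018. arXiv:1802.01025.
\bibitem{PM20} A.V. Proskurnikov, M. Mazo Jr. Lyapunov event-triggered stabilization with a known convergence rate. \emph{IEEE Trans. Autom. Control} 65 (2020). arXiv:1803.08980.
\bibitem{Rosier} L. Rosier. Homogeneous Lyapunov function for homogeneous continuous vector field. \emph{Systems Control Lett.} 19 (1992).
\bibitem{Sussmann} H.J. Sussmann. Lie brackets and local controllability: a sufficient condition for scalar-input systems. \emph{SIAM J. Control Optim.} 21 (1983).
\bibitem{Tabuada} P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Autom. Control} 52 (2007).
\bibitem{Zabczyk} J. Zabczyk. Some comments on stabilizability. \emph{Appl. Math. Optim.} 19 (1989).
\end{thebibliography}

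\appendix

\section{Proof of Lemma~\ref{lem.key}}

We treat the two cases of the lemma together. In the case $\int_0^T|\dot x_j|\,dt\to0$, the word ``plan'' means a plan without loops.

Let $\cS$ be the closure of the set of pairs (duration, map) of all plans, taken in the product of $[0,\infty)$ and the space of affine maps of $\R^n$. The set $\cS$ is closed under composition, with durations added. Define
\[
\cK=\{w\in\R^n:\ (0,\ z\mapsto z+\theta w)\in\cS\ \ \forall\theta\ge0\},\qquad \Lambda=\cK\cap(-\cK).
\]
Then $\cK$ is a closed convex cone containing $BU$, and $\Lambda$ is a subspace containing $BE$. If loops are allowed, $\Lambda$ also contains $[v,v']$ for all $v,v'\in E$.

\begin{proposition}\label{prop.inv}
$N(v)\Lambda\subset\Lambda$ for all $v\in E\cap\ker B$, and in particular for all $v\in Z$.
\end{proposition}
\begin{proof}
Let $u\in Z$ and $w\in\Lambda$. For each $s>0$, the map $z\mapsto e^{sA(u)}(z+w/s)-w/s$ belongs to $\cS$ with duration $s$. As $s\downarrow0$ it tends to $z\mapsto z+A(u)w$. This applies to all real multiples of $w$, so $A(u)w\in\Lambda$. Since $0\in Z$, also $N(u)w=A(u)w-A(0)w\in\Lambda$. Finally, each $v\in E\cap\ker B$ has a positive multiple in $Z$.
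\end{proof}

Let $u_j$ be the input of $x_j$, and put $z_j=x_j/r_j$. Then $|z_j|\le M$ and, by~\eqref{eq.taylor},
\begin{equation}\label{eq.z}
\dot z_j=r_j^{-1}Bu_j+A(u_j)z_j+O(r_j).
\end{equation}
In particular, uniformly in $t\in[0,T]$,
\begin{equation}\label{eq.Bu}
Bu_j=r_j\dot z_j+O(r_j),\qquad \int_0^tBu_j\,ds=O(r_j).
\end{equation}
We pass to subsequences without changing notation. We may assume that $u_j\to u$ weakly$^*$ in $L^\infty(0,T)$. The limit takes values in the compact convex set $U$, and $Bu=0$ by~\eqref{eq.Bu}. Thus $u(t)\in Z$ almost everywhere.

\begin{proposition}\label{prop.face}
Let $e_j(t)$ be the orthogonal projection of $u_j(t)$ onto $E$. Along a subsequence, $u_j-e_j\to0$ in $L^1(0,T)$.
\end{proposition}
\begin{proof}
Let $\pi_j$ be the distribution of $u_j(t)$ when $t$ is uniform on $[0,T]$. Along a subsequence, $\pi_j$ converges weakly to a probability measure $\pi$ on $U$. Its barycenter is $\bar u=T^{-1}\int_0^Tu\,dt\in Z\subset E$.

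Suppose that $\pi(D)=\theta>0$ for a closed ball $D$ disjoint from $E$. Then $\bar u=\theta u'+(1-\theta)u''$ with $u'\in D\cap U$ and $u''\in U$. Since $-\bar u\in\operatorname{cone}U$, we get $-\theta u'=(1-\theta)u''-\bar u\in\operatorname{cone}U$. Hence $u'\in E$, a contradiction. So $\pi$ is supported in $E$, and $\int\operatorname{dist}(\cdot,E)\,d\pi_j\to0$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem.key}.}

\emph{Step 1: duality.} Let $\Phi(t,s)$ be the transition matrix of $\dot z=A(u(t))z$. Approximating $u$ in $L^1$ by $Z$-valued step functions shows that $(t-s,\Phi(t,s))\in\cS$ for $s\le t$. Let $\cC$ be the closed convex cone generated by the sets $\Phi(T,t)\cK$, $0\le t\le T$. Inserting translations by elements of $\cK$ at finitely many instants and passing to the limit, we obtain
\[
(T,\ z\mapsto\Phi(T,0)z+w)\in\cS\qquad\forall w\in\cC .
\]
It therefore suffices to prove that $z_T-\Phi(T,0)z_0\in\cC$. By the separation theorem, it is enough to show that $p_T(z_T-\Phi(T,0)z_0)\ge0$ for every row vector $p_T$ that is non-negative on $\cC$.

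Fix such a vector and put $p(t)=p_T\Phi(T,t)$. The function $p$ is Lipschitz, and each $p(t)$ is non-negative on $\cK$ and vanishes on $\Lambda$. By~\eqref{eq.z},
\[
p_T\bigl(z_j(T)-\Phi(T,0)z_0\bigr)=r_j^{-1}\int_0^TpBu_j\,dt+\int_0^TpN(u_j-u)z_j\,dt+O(r_j).
\]
The first integral is non-negative because $BU\subset\cK$. It remains to prove that the second one tends to zero along a subsequence. We use the orthogonal decomposition
\[
z_j=a_j+b_j+c_j,\qquad a_j\in\Lambda^\perp,\qquad b_j\in\Lambda\cap(BE)^\perp,\qquad c_j\in BE .
\]

\emph{Step 2: the component in $\Lambda^\perp$.} Let $\Pi$ be the orthogonal projection onto $\Lambda^\perp$. The cone $\Pi\cK=\cK\cap\Lambda^\perp$ is closed and convex and contains no line. Hence there is a vector $\zeta\in\Lambda^\perp$ with $\zeta^\top w\ge|\Pi w|$ for all $w\in\cK$. By~\eqref{eq.Bu},
\[
\int_0^T|\Pi Bu_j|\,dt\le\zeta^\top\!\int_0^TBu_j\,dt=O(r_j).
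\]
By~\eqref{eq.z}, the bounded functions $a_j=\Pi z_j$ therefore have uniformly bounded variation. By Helly's theorem, a subsequence converges in $L^1$. Since $u_j-u\to0$ weakly$^*$, we get $\int_0^TpN(u_j-u)a_j\,dt\to0$.

\emph{Step 3: the component in $\Lambda$.} Proposition~\ref{prop.inv} gives $pN(u)(b_j+c_j)=0$. So it remains to show that
\[
J_j=\int_0^TpN(u_j)(b_j+c_j)\,dt\to0 .
\]

Suppose first that $\int_0^T|\dot x_j|\,dt\to0$. Then $Bu_j\to0$ in $L^1$ by~\eqref{eq.Bu}. As $U$ is compact, $\operatorname{dist}(u_j,Z)\to0$ in measure, and hence in $L^1$. Proposition~\ref{prop.inv} now gives $J_j\to0$.

In the general case loops are allowed. Choose a linear map $R:BE\to E$ with $BR=I$, and put $y_j=Rc_j$. Then $y_j$ is bounded and $c_j=By_j$. By~\eqref{eq.Bu} and Proposition~\ref{prop.face}, $r_j\dot z_j-Be_j\to0$ in $L^1$. Projecting this relation gives
\begin{equation}\label{eq.L1}
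r_j\dot b_j\to0,\qquad r_j\dot y_j-RBe_j\to0\qquad\text{in }L^1 .
\end{equation}
The vector $e_j-RBe_j$ lies in $E\cap\ker B$, so by Proposition~\ref{prop.inv} it does not contribute to $J_j$. Thus
\[
J_j=r_j\int_0^TpN(\dot y_j)(b_j+By_j)\,dt+o(1).
\]
Since $[y_j,\dot y_j]\in\Lambda$, we have $pN(\dot y_j)By_j=pN(y_j)B\dot y_j$. Consequently,
\[
J_j=r_j\int_0^Tp\,\frac d{dt}\Bigl(N(y_j)\bigl(b_j+\tfrac12By_j\bigr)\Bigr)dt-\int_0^TpN(y_j)\,r_j\dot b_j\,dt+o(1).
\]
The first term is $O(r_j)$ after integration by parts, because $p$ is Lipschitz and the differentiated function is bounded. The second term tends to zero by~\eqref{eq.L1}. \qed

\section{Proof of Lemma~\ref{lem.real}}

We first construct one small loop. A maneuver of amplitude $\delta$ produces a useful displacement of order $\delta^2$, whereas the drift $A_0x$ acts on it at order $\delta$. The linear response is therefore cancelled exactly.

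\begin{proposition}\label{prop.loop}
Let $v,v'\in E$. There are constants $\kappa,c,C>0$ with the following property. If $0<\Delta\le c$ and $0<\delta\le c\Delta$, then some $U$-valued input, consisting of $n+2$ constant pieces of length $\Delta$, takes every state $\xi$ with $|\xi|\le\delta$ to a state $\xi^+$ such that
\begin{equation}\label{eq.loop}
\bigl|\xi^+-\xi-\kappa\delta^2[v,v']\bigr|\le C\Delta(|\xi|+\delta^2).
\end{equation}
Along the way, $|x(t)|\le C\delta$.
\end{proposition}
\begin{proof}
Put $P=e^{\Delta A_0}$, and write its characteristic polynomial as $\chi(s)=\sum_{i=0}^n\alpha_is^{n-i}$. Then $\alpha_i=(-1)^i\binom ni+O(\Delta)$. With $\alpha_{-1}=\alpha_{n+1}=0$, apply
\[
u(t)=\frac\delta\Delta\,(\alpha_iv+\alpha_{i-1}v'),\qquad t\in[i\Delta,(i+1)\Delta),\quad i=0,\dots,n+1 .
\]
These values lie in $E$ and are $O(c)$, so they belong to $U$ if $c$ is small. Since $\int|u|\,dt=O(\delta)$, Gronwall's inequality gives $|x(t)|\le C\delta$.

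Let $y$ solve $\dot y=A_0y+Bu$, $y(0)=0$, and put $\Gamma=\int_0^\Delta e^{sA_0}B\,ds$. By the Cayley--Hamilton theorem,
\[
y((n+2)\Delta)=\frac\delta\Delta\bigl(P\chi(P)\Gamma v+\chi(P)\Gamma v'\bigr)=0 .
\]
By~\eqref{eq.taylor}, the difference $w=x-y$ satisfies $\dot w=A(u)w+N(u)y+O(\delta^2)$ and $w(0)=\xi$. As $y=O(\delta)$, we get $w=O(|\xi|+\delta^2)$, and then
\[
\xi^+=\xi+\int_0^{(n+2)\Delta}N(u)y\,dt+O\bigl(\Delta(|\xi|+\delta^2)\bigr).
\]

Let $a$ be the continuous function that vanishes outside $[0,n+1]$ and has slope $(-1)^i\binom ni$ on $[i,i+1]$, $0\le i\le n$. It exists because these slopes sum to zero. In the variable $s=t/\Delta$,
\[
u=\frac\delta\Delta\bigl(a'(s)v+a'(s-1)v'+O(\Delta)\bigr),\qquad y=\delta B\bigl(a(s)v+a(s-1)v'\bigr)+O(\Delta\delta).
\]
We have $\int a'(s)a(s)\,ds=0$ and $\int a'(s)a(s-1)\,ds=-\kappa$, where
\[
\kappa=\int a'(s-1)a(s)\,ds=\sum_{i\in\mathbb Z}\bigl(a(i)-a(i-1)\bigr)\frac{a(i)+a(i+1)}2=\frac14\sum_{i\in\mathbb Z}\bigl(a(i+1)-a(i-1)\bigr)^2>0 .
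\]
Hence $\int N(u)y\,dt=\kappa\delta^2[v,v']+O(\Delta\delta^2)$, which proves~\eqref{eq.loop}.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem.real}.}
The plan has finitely many moves, and each is an affine map. It therefore suffices to execute one move, scaled by $r$, from a state $\xi=O(r)$, with an error $O(hr)$ in the state and $O(h)$ in the duration. All constants below depend only on the system and the plan, and $c_0$ is taken small enough. Note that $r\le c_0h^2$ and $r\le\sqrt{r/q}$.

\emph{Drift.} Apply $u\in Z$ for the time $h\lceil s/h\rceil$. By~\eqref{eq.taylor}, the solution stays $O(r)$ and ends at $e^{sA(u)}\xi+O(hr+r^2)$.

\emph{Push.} Apply $(\theta r/h)u$ for the time $h$. This value belongs to $U$, since $0\in U$ and $\theta r/h\le1$. The solution stays $O(r)$ and ends at $\xi+r\theta Bu+O(hr)$.

\emph{Loop.} Apply the input of Proposition~\ref{prop.loop} $q$ times, with
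\[
\Delta=h/q,\qquad \delta=\sqrt{r/(\kappa q)}.
\]
This takes the time $(n+2)h$, and it is admissible because $\delta/\Delta=\sqrt{rq/\kappa}/h\le\sqrt{c_0/\kappa}$. Let $\xi_i$ be the state after $i$ repetitions. As long as $|\xi_i|\le\delta$, inequality~\eqref{eq.loop} gives $|\xi_{i+1}|\le(1+C\Delta)|\xi_i|+C'\delta^2$, and hence
\[
|\xi_{i+1}|\le e^{Ch}(|\xi_0|+C'q\delta^2)=O(r).
\]
Since $r/\delta=\sqrt{\kappa rq}\le h\sqrt{\kappa c_0}$ is small, the condition $|\xi_i|\le\delta$ holds for all $i\le q$ by induction. Summing~\eqref{eq.loop}, we obtain
\[
\xi_q=\xi_0+q\kappa\delta^2[v,v']+O(q\Delta r)=\xi_0+r[v,v']+O(hr).
\]
Throughout the loop, $|x(t)|=O(\delta)=O(\sqrt{r/q})$. \qed

\end{document}
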